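# The Exact Trade-off Between Oversampling and Power Iterations in the Randomized SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much power iterations improve the randomized SVD in Frobenius norm when nothing is assumed about the matrix. Fix a target rank $k$ and run $q$ power iterations with $s$ extra columns. The worst-case expected squared error of the range finder is $1+\varepsilon$ times the optimal rank-$k$ error, where $\varepsilon$ and $\sigma=s/k$ satisfy the symmetric law

$$\varepsilon(1+\varepsilon)^{2q}\cdot\sigma(1+\sigma)^{2q}=\left(\frac{(2q)^{2q}}{(2q+1)^{2q+1}}\right)^{2}$$

up to a change of $s$ by at most one. The law is non-asymptotic and involves neither the dimension nor a spectral gap. In particular, the excess error decays exponentially in $q$, uniformly over all matrices. With $s=k+1$, one power iteration lowers the worst-case excess from 100% to less than 0.55%. Truncating the output to rank $k$ changes the answer: the error factor is then at most $(1+k/(s-1))^{1/(2q+1)}$, and the excess in this bound is sharp up to an absolute constant. This removes the dimension factor from the power–Frobenius analysis that Dam (2025) uses to track low-rank drift.

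## 1 Introduction

Dam [1] tracks the transition drift of a non-stationary MDP by applying a randomized SVD with $q$ power iterations to a window of increments. The analysis rests on a power–Frobenius inequality. If $P$ is a rank-$k$ orthogonal projector with range inside that of $X$, and $m=\operatorname{rank}(X)-k$, then

$$\|(I-P)X\|_F\le m^{\frac{q}{2q+1}}\,\|(I-P)(XX^\top)^qX\|_F^{\frac1{2q+1}}.$$

The resulting bound on the squared error [1, Lemma 2] contains the factor $m^{2q/(2q+1)}$. This factor grows with $q$, and in the MDP application $m$ can be as large as the number of state–action pairs. The inequality is an equality for a flat spectrum, so its constant cannot be reduced.

This raises a question about the algorithm itself. *What is its true worst-case Frobenius approximation factor after $q$ power iterations?* The factor turns out to be independent of $m$, and it depends strongly on whether the output is truncated.

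**Our contributions:**

1. **An exact law for the range finder.** For every $k$, every $q\ge1$ and every target accuracy, we find the necessary and sufficient oversampling to within one column. For $s\ge2$, we also find the worst-case excess error to within an absolute constant factor (Theorem 1).
2. **A relative power–Frobenius inequality.** For any starting block, power iterations take the $(2q+1)$-th root of the classical relative error bound. This holds even after truncation (Lemma 1).
3. **The cost of truncation.** The worst-case excess of the rank-$k$ output has order $(1+k/(s+1))^{1/(2q+1)}-1$ for all $s\ge0$ (Theorem 2). Truncation therefore turns exponential convergence into convergence at rate $1/q$.
4. **Dimension-free drift tracking.** The tracking guarantee of [1] holds with a factor that tends to one as $q$ grows (Corollary 1).

**Notation** We write $r=2q+1$ and $\ell=k+s$. The matrix $[X]_k$ is a best rank-$k$ approximation of $X$, and $\tau=\|X-[X]_k\|_F^2$. All matrices are real. A Gaussian matrix has independent standard normal entries.

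**Related Work** For $q=0$, Halko, Martinsson and Tropp [2] proved the expected squared-error factor $1+k/(s-1)$. Epperly and Webber [3] give a sharp analysis of that case and show that rotation-invariant sketches are minimax optimal. These are the closest predecessors of Theorem 1. For $q\ge1$, the spectral-norm error is treated in [2, 4, 5].

Frobenius bounds for $q\ge1$ usually depend on ratios of singular values [6, 7, 8]; see also the recent survey [9, Theorem 4.8]. A typical factor is $1+(\sigma_{k+1}/\sigma_k)^{4q}k/(s-1)$, whose supremum over inputs does not improve with $q$. Musco and Musco [10] remove the gap assumption and reach excess error $\eta$ after $O(\eta^{-1}\log d)$ iterations in dimension $d$. Bakshi and Narayanan [11] obtain dimension-free Krylov bounds for $k=1$. Recent work also studies subspace angles without gaps [12] and power methods accelerated by sketching [13]. We know of no earlier determination of the worst-case Frobenius factor for any $q\ge1$.

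Our proofs borrow three ideas. The test subspace in Lemma 1 is that of [2, Theorem 9.1]. Jensen's inequality for compressions is used in a related setting by Persson and Kressner [14]. The comparison of an expected projection with a ridge filter comes from Dereziński, Liang, Liao and Mahoney [15] and Dereziński and Rebrova [16]. Their two-sided estimates require large stable rank, so we prove the form that a worst-case analysis needs.

## 2 Problem set-up

**Algorithm** Given $X$ and integers $k\ge1$, $s\ge0$, $q\ge0$, draw a Gaussian matrix $\Omega$ with $\ell$ columns. Let $Q$ be an orthonormal basis for the range of $(XX^\top)^qX\Omega$. The *range finder* returns $QQ^\top X$. The *truncated* method, which is Algorithm 1 of [1], returns $\widehat X=Q[Q^\top X]_k$.

**Worst-case excess error** Define

$$\varepsilon(k,s,q)=\sup_X\frac{\mathbb E\|X-QQ^\top X\|_F^2}{\tau}-1,\qquad \varepsilon_{\rm tr}(k,s,q)=\sup_X\frac{\mathbb E\|X-\widehat X\|_F^2}{\tau}-1.$$

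The suprema run over matrices of all sizes with rank greater than $k$. Clearly $\varepsilon\le\varepsilon_{\rm tr}$.

**Diagonal form** Let $X=U\Lambda^{1/2}V^\top$ be a compact SVD, with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\lambda_1\ge\dots\ge\lambda_n>0$. Put

$$w_j=\lambda_j^r,\qquad W=\Lambda^r,\qquad G=V^\top\Omega.$$

Then $G$ is an $n\times\ell$ Gaussian matrix, and the sketch equals $UW^{1/2}G$. Let $P$ be the orthogonal projector onto the range of $W^{1/2}G$, and set $\pi_j=\mathbb EP_{jj}$. Then

$$\mathbb E\|X-QQ^\top X\|_F^2-\tau=\sum_{i\le k}\lambda_i(1-\pi_i)-\sum_{j>k}\lambda_j\pi_j. \tag{1}$$

If $n\le\ell$, the sketch spans the range of $X$ almost surely, and neither method has positive excess error. In Sections 4 and 5 we may therefore assume $n>\ell$. In that case $0<\pi_j<1$ and $\sum_j\pi_j=\ell$.

## 3 A relative power–Frobenius inequality

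The first result is deterministic. Split $G=V^\top\Omega$ into its first $k$ rows $G_1$ and the remaining rows $G_2$.

**Lemma 1** (Relative power–Frobenius)**.** Let $\Omega$ be any matrix for which $G_1$ has rank $k$. Let $M_j$, for $j>k$, be the rows of $M=G_2G_1^\dagger$. Then

$$\|X-\widehat X\|_F^2\le\sum_{j>k}\lambda_j\big(1+\|M_j\|^2\big)^{1/r}\le\tau\Big(1+\frac1\tau\sum_{j>k}\lambda_j\|M_j\|^2\Big)^{1/r}.$$

The last parenthesis is the structural bound of [2] on the relative error at $q=0$. Any estimate of that quantity, for any sketch distribution, now gives a bound for all $q$ by taking an $r$-th root.

## 4 The expected projection

To evaluate (1), we attach a ridge parameter $\kappa_j>0$ to each direction and introduce the effective dimension $d(\kappa)$:

$$\pi_j=\frac{w_j}{w_j+\kappa_j},\qquad d(\kappa)=\sum_{j=1}^n\frac{w_j}{w_j+\kappa}.$$

If all the $\kappa_j$ were equal, their common value would solve $d(\kappa)=\ell$. The next lemma limits how far they can spread.

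**Lemma 2** (Ordered ridge parameters)**.** We have $\kappa_1\ge\dots\ge\kappa_n$. Moreover,

$$d(\kappa_1)>\ell-1\qquad\text{and}\qquad d(\kappa_n)<\ell+1.$$

The ordering also gives lower bounds from spectra with two levels.

**Lemma 3** (Two-level spectra)**.** Let $a\ge b>0$, and let $m>s$ be an integer. Put $u=1/(1+a^r)$ and $p=b^r/(1+b^r)$. If $mp\ge s+ku$, then

$$\varepsilon(k,s,q)\ge\frac{kau}{mb}-p,\qquad\varepsilon_{\rm tr}(k,s,q)\ge\frac{ku}{m}\Big(\frac ab-1\Big).$$

## 5 Worst-case error analysis

For $q\ge1$ and $x>0$, define

$$c_q=\frac{(2q+1)^{2q+1}}{(2q)^{2q}},\qquad\psi(x)=c_q\,x(1+x)^{2q}.$$

Let $\Phi_q(x)$ be the unique positive solution $y$ of $\psi(x)\psi(y)=1$. The function $\Phi_q$ is continuous, decreasing, and equal to its own inverse. It enters through one scalar inequality.

**Lemma 4** (Head and tail inequalities)**.** Let $q\ge1$ and $x,\lambda>0$. Put $p=\lambda^r/(1+\lambda^r)$ and $u=1-p$. Then

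$$\lambda u\le\psi(x)^{-1/r}(u+x), \tag{2}$$

$$\psi(x)^{1/r}\,p\le\lambda(p+x). \tag{3}$$

Equality holds in (2) when $\lambda^{-r}=2qx/(1+x)$, and in (3) when $\lambda^r=2qx/(1+x)$.

We apply (2) to the top $k$ directions with $x$ equal to the oversampling ratio. We apply (3) to the other directions with $x$ equal to the excess error. The substitution $\lambda\mapsto1/\lambda$ exchanges the two inequalities, which explains the symmetry of the law.

**Theorem 1** (Main law)**.** For all $k\ge1$, $q\ge1$ and $s\ge2$,

$$\Phi_q\Big(\frac{s+1}{k}\Big)\le\varepsilon(k,s,q)\le\Phi_q\Big(\frac{s-1}{k}\Big), \tag{4}$$

$$\frac{s}{s+1}\,\Phi_q\Big(\frac sk\Big)\le\varepsilon(k,s,q)\le25\,\Phi_q\Big(\frac sk\Big). \tag{5}$$

The lower bound in (4) also holds for $s\in\{0,1\}$. Consequently, for every $\eta>0$, the least $s$ with $\varepsilon(k,s,q)\le\eta$ differs from $\lceil k\,\Phi_q(\eta)\rceil$ by at most one.

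**Theorem 2** (Truncated output)**.** For all $k\ge1$, $q\ge1$ and $s\ge2$,

$$\frac1{12}\Big[\Big(1+\frac k{s+1}\Big)^{1/r}-1\Big]\le\varepsilon_{\rm tr}(k,s,q)\le\Big(1+\frac k{s-1}\Big)^{1/r}-1.$$

For $s\in\{0,1\}$, the lower bound is unchanged and the upper bound holds with $20k$ in place of $k/(s-1)$.

### 5.1 Interpretation and tightness

**Size of the constants.** With $c_0=1$, the upper bound in (4) becomes the classical $k/(s-1)$ at $q=0$. The table shows the upper bounds from (4) and Theorem 2, rounded up.

| Parameters | Output | $q=0$ | $q=1$ | $q=2$ | $q=3$ |
|---|---|---|---|---|---|
| $s=k+1$ | range finder | 1 | 0.0055 | 0.00042 | 0.000051 |
| $s=k+1$ | truncated | 1 | 0.26 | 0.15 | 0.11 |
| $k=100,\ s=11$ | range finder | 10 | 0.14 | 0.040 | 0.017 |
| $k=100,\ s=11$ | truncated | 10 | 1.23 | 0.62 | 0.41 |

If $q$ is fixed, $k\to\infty$ and $s/k\to\sigma\in(0,\infty)$, then (4) gives the exact limit $\varepsilon\to\Phi_q(\sigma)$.

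**Exponential convergence without a gap.** Put $z=[c_q^2\sigma(1+\sigma)^{2q}]^{-1}$. The definition of $\Phi_q$ gives $z(1+z)^{-2q}\le\Phi_q(\sigma)\le z$. Also $\frac94r\le c_q\le er$, so $z\le1/(20q)$ when $q\sigma\ge1$. Hence, for $s\ge2$ and $q\ge k/s$, (5) yields

$$\varepsilon(k,s,q)=\Theta\Big(\frac{k}{s\,q^2}\Big(\frac{k}{k+s}\Big)^{2q}\Big),$$

with absolute constants. For example, a rank-$(2k+1)$ approximation with expected excess $\eta\le1/2$ costs $O(k\log(1/\eta))$ matrix–vector products in any dimension.

**Truncation.** By concavity, the two bounds in Theorem 2 differ by a factor of at most 36 for $s\ge2$, and by an absolute factor for $s\le1$. For $\eta\le1$, the least $q\ge1$ that guarantees excess $\eta$ at rank exactly $k$ is therefore

$$\Theta\Big(1+\frac1\eta\log\Big(1+\frac{k}{s+1}\Big)\Big).$$

This replaces the logarithm of the dimension in the subspace-iteration bound of [10] and adds a matching lower bound.

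**Other sketches.** All our lower bounds hold for any distribution of $\Omega$ with $\ell$ columns that is chosen independently of $X$. To see this, give the hard spectrum a Haar-distributed factor $V$. Given its dimension, the range of $V^\top\Omega$ is then a uniformly distributed subspace, and this dimension is at most $\ell$. The average error is thus at least the Gaussian error, and some $V$ does at least as badly as the average.

### 5.2 Tracking low-rank drift

In [1], $X$ is a horizontal concatenation of increments $\Delta_i=L_i+E_i$. The columns of all the $L_i$ lie in one $K$-dimensional space, and the $E_i$ are shocks. For $k\ge K$, this gives $\tau\le\sum_i\|E_i\|_F^2$.

**Corollary 1** (Dimension-free estimator)**.** Let $\delta\in(0,1)$ and $s\ge4\lceil\log(1/\delta)\rceil-1$. For every $X$ and $q\ge0$, with probability at least $1-\delta$,

$$\|X-\widehat X\|_F^2\le\Big[e\Big(1+\frac{2k}{s+1}\Big)\Big]^{1/(2q+1)}\,\tau.$$

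The tracking error is therefore at most the shock energy times a factor that does not depend on the numbers of states and actions or on the window length.

## 6 Discussion

Oversampling can do the work that a spectral gap does in the classical analysis. If the tail is close in size to the leading singular values, the extra columns collect enough of it to offset the missed leading energy. If the tail is much smaller, power iterations suppress it unless it has very many entries, and then the optimal error is large. Theorem 1 locates the balance between these two cases. Truncation discards the offset, which is why its rate is slower. When the rank constraint is flexible, keeping all $k+s$ columns gives a much stronger guarantee for the same number of products with $X$.

# APPENDICES — Detailed Proofs

## A Relative power–Frobenius inequality: proof of Lemma 1

For a positive semidefinite matrix $H$ and a unit vector $x$, Jensen's inequality gives

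$$x^\top H^{1/r}x\le(x^\top Hx)^{1/r}. \tag{6}$$

**Test subspace.** The matrix

$$Z=W^{1/2}GG_1^\dagger=W^{1/2}\begin{bmatrix}I\\M\end{bmatrix}$$

has rank $k$, and its range lies in that of $P$. Let the columns of $N\in\mathbb R^{n\times(n-k)}$ be an orthonormal basis of $\operatorname{range}(Z)^\perp$, chosen so that $N^\top WN$ is diagonal.

By Pythagoras and the Eckart–Young theorem, $\widehat X$ is a best Frobenius approximation among matrices of rank at most $k$ with columns in $\operatorname{range}(Q)$. Comparing it with the projection of $X$ onto $\operatorname{range}(UZ)$, and applying (6) to each column of $N$, we get

$$\|X-\widehat X\|_F^2\le\operatorname{tr}(N^\top\Lambda N)\le\operatorname{tr}\big[(N^\top WN)^{1/r}\big].$$

**Removing the leading singular values.** Since $N^\top Z=0$,

$$N^\top W^{1/2}=N^\top W^{1/2}\begin{bmatrix}0&0\\-M&I\end{bmatrix}.$$

Let $N_2$ consist of the last $n-k$ rows of $N$, and let $W_2=\operatorname{diag}(w_j)_{j>k}$. Multiplying the last identity by its transpose gives

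$$N^\top WN=N_2^\top HN_2,\qquad H=W_2^{1/2}(I+MM^\top)W_2^{1/2}.$$

The square matrix $N_2$ is a contraction. Each ordered eigenvalue of $N_2^\top HN_2$ is therefore at most the corresponding eigenvalue of $H$. Applying (6) to the coordinate vectors yields

$$\operatorname{tr}\big[(N^\top WN)^{1/r}\big]\le\operatorname{tr}H^{1/r}\le\sum_{j>k}(H_{jj})^{1/r}=\sum_{j>k}\lambda_j\big(1+\|M_j\|^2\big)^{1/r}.$$

This proves the first inequality. The second is Jensen's inequality with weights $\lambda_j/\tau$. □

## B Expected projection: proofs of Lemmas 2 and 3

### B.1 Proof of Lemma 2

For $i\ne j$, define

$$\beta_{ij}=\operatorname{Cov}(P_{ii},P_{jj})+\mathbb EP_{ij}^2.$$

We have $\operatorname{tr}P=\ell$ and $\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})$. Therefore

$$\sum_{j\ne i}\beta_{ij}=\pi_i(1-\pi_i)-2\operatorname{Var}(P_{ii})\le\pi_i(1-\pi_i). \tag{7}$$

Fix $i\ne j$, and put $J=e_ie_j^\top-e_je_i^\top$. The matrix $G_\theta=e^{\theta J}G$ is obtained by rotating rows $i$ and $j$, so it has the same law as $G$. Let $P(\theta)$ be the projector onto the range of $W^{1/2}G_\theta$.

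**Step 1: differentiating the rotation.** We have $W^{1/2}G_\theta=e^{\theta L}W^{1/2}G$, where

$$L=t\,e_ie_j^\top-t^{-1}e_je_i^\top,\qquad t=\sqrt{w_i/w_j}.$$

Hence $P'=(I-P)LP+PL^\top(I-P)$. This derivative is uniformly bounded, and its $(i,j)$ entry is

$$t\big[(1-P_{ii})P_{jj}-P_{ij}^2\big]-t^{-1}\big[(1-P_{jj})P_{ii}-P_{ij}^2\big].$$

The entry has mean zero, because the law of $P(\theta)$ does not depend on $\theta$. Thus

$$w_i\big[(1-\pi_i)\pi_j-\beta_{ij}\big]=w_j\big[(1-\pi_j)\pi_i-\beta_{ij}\big]. \tag{8}$$

Since $w_i(1-\pi_i)=\kappa_i\pi_i$, we can rewrite this as

$$\pi_i\pi_j(\kappa_i-\kappa_j)=(w_i-w_j)\beta_{ij}. \tag{9}$$

**Step 2: averaging over the rotation.** We claim that $\beta_{ij}\ge0$. By dominated convergence, $\beta_{ij}$ is continuous in the nonnegative weights wherever at least $\ell$ of them are positive. We may therefore assume $w_i\ne w_j$. By appending a weight that tends to zero, we may also assume $n\ge\ell+2$.

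Let $g_h^\top$ denote the rows of $G$. The matrix $B=\sum_{h\ne i,j}w_hg_hg_h^\top$ is almost surely invertible. Let $\mu_1,\mu_2\ge0$ be the eigenvalues of the $2\times2$ matrix $C=[g_i\ g_j]^\top B^{-1}[g_i\ g_j]$. The matrix determinant lemma gives

$$\det(G^\top WG)=\det B\cdot\det\big(I_2+\operatorname{diag}(w_i,w_j)\,C\big).$$

Replacing $G$ by $G_\theta$ conjugates $C$ by a rotation. So for an angle $\theta_0$ that does not depend on $w_i$ or $w_j$,

$$\det(G_\theta^\top WG_\theta)=\det B\cdot\big[D_1\cos^2(\theta-\theta_0)+D_2\sin^2(\theta-\theta_0)\big],$$

where

$$D_1=(1+w_i\mu_1)(1+w_j\mu_2),\qquad D_2=(1+w_i\mu_2)(1+w_j\mu_1).$$

We now use the identity $P_{ii}(\theta)=w_i\,\partial_{w_i}\log\det(G_\theta^\top WG_\theta)$ and the classical integral

$$\frac1{2\pi}\int_0^{2\pi}\log(D_1\cos^2\theta+D_2\sin^2\theta)\,d\theta=2\log\frac{\sqrt{D_1}+\sqrt{D_2}}2.$$

Let $\bar P_i$ be the average of $P_{ii}(\theta)$ over $\theta\in[0,2\pi]$. Differentiating the integral gives

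$$\bar P_i=\frac1{\sqrt{D_1}+\sqrt{D_2}}\sum_{h=1}^2\sqrt{D_h}\,\frac{w_i\mu_h}{1+w_i\mu_h}.$$

The two numbers $\sqrt{D_h}/(1+w_i\mu_h)$ are proportional to

$$\nu_h=\big[(1+w_i\mu_h)(1+w_j\mu_h)\big]^{-1/2},$$

with common factor $\sqrt{(1+w_j\mu_1)(1+w_j\mu_2)}$. It follows that

$$\frac{\bar P_i}{1-\bar P_i}=w_i\gamma,\qquad\gamma=\frac{\nu_1\mu_1+\nu_2\mu_2}{\nu_1+\nu_2}.$$

Both the integral and $\gamma$ are symmetric in $w_i$ and $w_j$. Hence $\bar P_j/(1-\bar P_j)=w_j\gamma$ for the same random variable $\gamma$. This has two consequences.

- Both $\bar P_i$ and $\bar P_j$ are increasing functions of $\gamma$. Therefore $\bar\beta:=\operatorname{Cov}(\bar P_i,\bar P_j)\ge0$.
- We have $w_i(1-\bar P_i)\bar P_j=w_j(1-\bar P_j)\bar P_i$. Since $\mathbb E\bar P_i=\pi_i$ and $\mathbb E\bar P_j=\pi_j$, taking expectations gives (8) with $\bar\beta$ in place of $\beta_{ij}$.

Because $w_i\ne w_j$, equation (8) determines $\beta_{ij}$. So $\beta_{ij}=\bar\beta\ge0$, as claimed.

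**Step 3: conclusion.** Equation (9) now gives $\kappa_1\ge\dots\ge\kappa_n$. By (9) and (7),

$$\ell-d(\kappa_1)=\sum_j\pi_j\frac{\kappa_1-\kappa_j}{w_j+\kappa_1}=\frac1{\pi_1}\sum_{j\ne1}\frac{w_1-w_j}{w_j+\kappa_1}\,\beta_{1j}\le\frac{w_1(1-\pi_1)}{\kappa_1}=\pi_1<1.$$

In the same way,

$$d(\kappa_n)-\ell=\sum_j\pi_j\frac{\kappa_j-\kappa_n}{w_j+\kappa_n}=\frac1{\pi_n}\sum_{j\ne n}\frac{w_j-w_n}{w_j+\kappa_n}\,\beta_{nj}\le1-\pi_n<1.\qquad\square$$

### B.2 Proof of Lemma 3

Take $X=\Lambda^{1/2}$ with $\Lambda=\operatorname{diag}(aI_k,bI_m)$. Then $\tau=mb$ and $d(1)=k(1-u)+mp\ge\ell$.

If $\kappa_1<1$, Lemma 2 would give $\kappa_j<1$ for every $j$. This would imply $\ell=\sum_j\pi_j>d(1)$, a contradiction. So $\kappa_1\ge1$, and by symmetry $1-\pi_i\ge u$ for every $i\le k$.

For any orthogonal projector $\Pi$,

$$\|(I-\Pi)X\|_F^2=b\,(k+m-\operatorname{rank}\Pi)+(a-b)\sum_{i\le k}(1-\Pi_{ii}).$$

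Taking $\Pi=P$ gives

$$\varepsilon\ge\frac{(a-b)ku-bs}{mb}=\frac{kau}{mb}-\frac{s+ku}{m}\ge\frac{kau}{mb}-p.$$

The truncated output equals $\Pi X$ for a rank-$k$ projector $\Pi\preceq P$. Since $\Pi_{ii}\le P_{ii}$, we obtain $\varepsilon_{\rm tr}\ge(a-b)ku/(mb)$. □

## C The main law: proofs of Lemma 4 and Theorem 1

### C.1 Proof of Lemma 4

Apply the arithmetic–geometric mean inequality to $x$ together with $2q$ copies of $(1+x)\lambda^r/(2q)$. It gives

$$x+(1+x)\lambda^r\ge\psi(x)^{1/r}\lambda^{r-1},$$

with equality when $\lambda^r=2qx/(1+x)$. Multiplying by $\lambda/(1+\lambda^r)$ proves (3). Replacing $\lambda$ by $1/\lambda$ exchanges $p$ and $u$, which proves (2). □

### C.2 The upper bound in (4)

Rescaling $X$ leaves $P$ unchanged and multiplies all the $w_j$ and $\kappa_j$ by one factor. We normalize so that $\kappa_1=1$. Put

$$p_j=\frac{w_j}{1+w_j},\qquad u_j=1-p_j,\qquad u_*=\sum_{i\le k}u_i.$$

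Lemma 2 gives $\pi_j\ge p_j$ for every $j$, and $\sum_jp_j>\ell-1$. Write $\mathcal E$ for the quantity in (1). Then

$$\mathcal E\le\sum_{i\le k}\lambda_iu_i-\sum_{j>k}\lambda_jp_j,\qquad\sum_{j>k}p_j\ge u_*+s-1. \tag{10}$$

Let $\sigma=(s-1)/k$ and $c=\Phi_q(\sigma)$. Applying (2), then (10), then (3), we get

$$\sum_{i\le k}\lambda_iu_i\le\psi(\sigma)^{-1/r}(u_*+s-1)\le\psi(c)^{1/r}\sum_{j>k}p_j\le\sum_{j>k}\lambda_jp_j+c\tau.$$

Hence $\mathcal E\le c\tau$. □

### C.3 The upper bound in (5)

Keep the normalization and notation of C.2, but now put $\sigma=s/k$ and $x=(s-3/2)/k$. We use the fact that $\psi(ty)\ge t\psi(y)$ for $t\ge1$. There are three cases.

**Case 1: $\kappa_n\ge1/9$.** Let $c=9\Phi_q(\sigma)$, so that $\psi(c)/9\ge1/\psi(\sigma)$. Apply Lemma 4 with $\lambda=\lambda_j\kappa_j^{-1/r}$, for which $p=\pi_j$. Since $1/9\le\kappa_j\le1$ and $\sum_j\pi_j=\ell$,

$$\begin{aligned}\sum_{i\le k}\lambda_i(1-\pi_i)&\le\psi(\sigma)^{-1/r}\Big(s+\sum_{i\le k}(1-\pi_i)\Big)\\&\le\Big(\frac{\psi(c)}9\Big)^{1/r}\sum_{j>k}\pi_j\le\sum_{j>k}\lambda_j(\pi_j+c).\end{aligned}$$

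So $\mathcal E\le9\Phi_q(\sigma)\tau$.

**Case 2: $\kappa_n<1/9$ and $\psi(x)\ge9$.** The function $d$ is decreasing, so Lemma 2 gives

$$\sum_j\frac{8p_j}{1+9w_j}=d(1/9)-d(1)<2.$$

The indices with $w_j\le1/9$ therefore contribute less than $1/2$ to $\sum_jp_j$. Every other index has $\lambda_j>9^{-1/r}$. By (10) and (2),

$$\sum_{j>k}\lambda_jp_j\ge9^{-1/r}\big(u_*+s-\tfrac32\big)\ge\psi(x)^{-1/r}(u_*+kx)\ge\sum_{i\le k}\lambda_iu_i.$$

So $\mathcal E\le0$.

**Case 3: $\psi(x)<9$.** Put $y=(1+x)^{2q}$. Since $c_q=r(1+\frac1{2q})^{2q}\ge\frac94\cdot2q$, we have

$$y\log y\le2qxy\le\tfrac49\psi(x)<4.$$

This forces $y<3.5$. Also $1/k\le2x$, because $s\ge2$. Therefore

$$\frac{\psi(s/k)}{\psi((s-1)/k)}=\frac s{s-1}\Big(1+\frac1{k+s-1}\Big)^{2q}\le2(1+2x)^{2q}\le2y^2<25.$$

It follows that $\Phi_q((s-1)/k)\le25\Phi_q(s/k)$. The bound from C.2 completes this case. □

### C.4 The lower bounds and the optimal oversampling

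For real $t>0$, put $\sigma=t/k$ and $c=\Phi_q(\sigma)$. Choose the two levels that give equality in Lemma 4:

$$a^{-r}=\frac{2q\sigma}{1+\sigma},\qquad b^r=\frac{2qc}{1+c}.$$

Define $u$ and $p$ from $a$ and $b$ as in Lemma 3, and let $m(t)=(t+ku)/p$. Then $m(t)>t$, and

$$kau=\psi(\sigma)^{-1/r}(t+ku)=\psi(c)^{1/r}\,m(t)\,p=m(t)\,b\,(p+c). \tag{11}$$

Since $m(t)p>ku$, equation (11) also shows that $a>b$.

**Lower bound in (4).** As $t$ increases, $u$ increases and $p$ decreases. So $m(t)$ is continuous and increasing, with $m(t+1)\ge m(t)+1$. Moreover, $m(t)\to0$ as $t\to0$. For every integer $s\ge0$, some $t\in(s,s+1]$ therefore makes $m(t)$ an integer. For this $t$, Lemma 3 and (11) give

$$\varepsilon(k,s,q)\ge\Phi_q(t/k)\ge\Phi_q((s+1)/k).$$

**Lower bound in (5).** Take $t=s$, $m=m(s)$ and $m'=\lceil m\rceil$. Put $p'=mp/m'\le p$, and define $b'\le b$ by $p'=(b')^r/(1+(b')^r)$. Then $m'p'=s+ku$. Applying Lemma 3 to $(a,b',m')$ and using (11),

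$$\varepsilon(k,s,q)\ge\frac{kau}{m'b}-p'=\frac m{m'}\,c\ge\frac s{s+1}\,\Phi_q(s/k).$$

**Optimal oversampling.** Let $s_0=\lceil k\Phi_q(\eta)\rceil\ge1$. Since $\Phi_q$ is a decreasing involution, the upper bound in (4) gives $\varepsilon(k,s_0+1,q)\le\eta$. Conversely, $\varepsilon(k,s,q)\le\eta$ implies $\Phi_q((s+1)/k)\le\eta$, and hence $s\ge s_0-1$. This completes the proof of Theorem 1. □

## D Truncation: proofs of Theorem 2 and Corollary 1

Let $\zeta_j=1+\|M_j\|^2$. Conditionally on $G_1$, the row $M_j$ is centered normal with covariance $(G_1G_1^\top)^{-1}$. So $\|M_j\|^2$ has the law of $z^\top(G_1G_1^\top)^{-1}z$, where $z\sim N(0,I_k)$ is independent of $G_1$.

The reciprocal of $[(G_1G_1^\top)^{-1}]_{11}$ is the squared distance from the first row of $G_1$ to the span of the other rows. It has law $\chi^2_{s+1}$. By rotation invariance, $\|M_j\|^2$ is therefore distributed as a ratio $\chi_k^2/\chi_{s+1}^2$ of independent variables. Equivalently, $1/\zeta_j\sim\operatorname{Beta}(\frac{s+1}2,\frac k2)$. For $0<h<(s+1)/2$, this gives

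$$\mathbb E\zeta_j^h=\frac{\Gamma(\frac{s+1}2-h)\,\Gamma(\frac{k+s+1}2)}{\Gamma(\frac{s+1}2)\,\Gamma(\frac{k+s+1}2-h)}. \tag{12}$$

### D.1 Proof of Theorem 2

**Upper bound.** For $s\ge2$, equation (12) gives $\mathbb E\zeta_j=1+k/(s-1)$. Lemma 1 and Jensen's inequality then prove the claim.

For $s=0$, use $(\Gamma(1/6)/\Gamma(1/2))^3<31$ together with the log-convexity bound $\Gamma(x+1/3)\le x^{1/3}\Gamma(x)$. They give

$$\big(\mathbb E\zeta_j^{1/3}\big)^3\le31\Big(\frac k2+\frac16\Big)\le1+20k.$$

For $s=1$, the variable $\zeta_j$ is stochastically smaller, so the same bound holds. Since $r\ge3$, we get $\mathbb E\zeta_j^{1/r}\le(1+20k)^{1/r}$ in both cases, and Lemma 1 applies again.

**Lower bound.** Put

$$\rho=1+\frac k{s+1},\qquad m=6(s+1),\qquad u=\frac1{2\rho},\qquad p=\frac{s+ku}m.$$

Then $ku=\frac12(s+1)(1-1/\rho)$, so $0<p\le1/4$. The corresponding levels satisfy $a^r=2\rho-1\ge\rho$ and $b^r=p/(1-p)\le1/3$. Lemma 3 gives

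$$\varepsilon_{\rm tr}\ge\frac1{12}\Big(1-\frac1\rho\Big)\big[(3\rho)^{1/r}-1\big].$$

Let $v=\rho^{1/r}-1$. We have $(3\rho)^{1/r}-1\ge v+1/r$, because $\log3\ge1$. We also have $(\rho-1)/r\ge v$, by concavity. Hence

$$12\,\varepsilon_{\rm tr}\ge\Big(1-\frac1\rho\Big)v+\frac v\rho=v.\qquad\square$$

### D.2 Proof of Corollary 1

If $\tau=0$, then $\widehat X=X$ almost surely. Otherwise, let $h=\lceil\log(1/\delta)\rceil$, so that $h\le(s+1)/4$. By (12),

$$\mathbb E\zeta_j^h=\prod_{i=1}^h\Big(1+\frac k{s+1-2i}\Big)\le\Big(1+\frac{2k}{s+1}\Big)^h.$$

By convexity, the average $\bar\zeta=\tau^{-1}\sum_{j>k}\lambda_j\zeta_j$ satisfies the same moment bound. Markov's inequality shows that $\bar\zeta$ exceeds $e(1+2k/(s+1))$ with probability at most $e^{-h}\le\delta$. Finally, Lemma 1 gives $\|X-\widehat X\|_F^2\le\tau\bar\zeta^{1/r}$. □

## E Limitations

1. **The truncated constant.** Theorem 2 determines $\varepsilon_{\rm tr}$ only up to an absolute factor. We have no analogue of the one-column bracket (4) for the truncated output.
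2. **A single extra column.** For $s=1$, our only upper bound on $\varepsilon$ comes from Theorem 2, and it does not decay exponentially in $q$.
3. **Scope.** The results concern the approximation of a given matrix in exact arithmetic. They do not address the statistical error in estimated transition increments. We neither use nor verify the regret bound of [1].
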